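# Uniform Step Sizes under Anisotropic Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under anisotropic smoothness and noise, AdaGrad has a dimension-free convergence guarantee on a hypercube, while the standard guarantee for projected SGD can require $d$ times more iterations. We ask how much of this gap remains when SGD may use any sequence of scalar step sizes. The answer depends on the number $k$ of distinct coordinate scales and on how they are spaced.

With i.i.d. random step sizes, unmodified projected SGD satisfies AdaGrad's bound with $T$ replaced by $T^{1/k}$. This holds for arbitrarily coupled convex objectives and has no dependence on $d$. More precisely, each scale defines an interval of step sizes on a logarithmic axis. AdaGrad's bound is governed by the longest interval, the best scalar rule by their union, and the best decreasing schedule by their convex hull.

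When noise dominates, we prove lower bounds that match up to factors depending only on $k$. They also give problems that AdaGrad solves in polylogarithmically many steps while every scalar schedule needs nearly $d$. With exact gradients, the optimal dimension-free rate exponent lies between $1/k$ and $2/k$.

## 1 Introduction

For the stochastic convex problem

$$\min_{\mathbf w\in\mathcal W} f(\mathbf w),\qquad \mathcal W=[0,D]^d,$$

projected SGD moves all coordinates with one step size $\eta_t$. AdaGrad (Duchi et al., 2011; Streeter and McMahan, 2010) gives each coordinate its own. Liu, Pan and Zhang (2024) explain the benefit by describing smoothness and noise with vectors $\mathbf L,\boldsymbol\sigma\in\mathbb R^d$. After $T$ steps with batch size $M$, and omitting a term proportional to AdaGrad's numerical stabilizer, the error bounds they compare are

$$\text{AdaGrad:}\quad \mathcal O\left(\frac{D\|\boldsymbol\sigma\|_1}{\sqrt{MT}}+\frac{D^2\|\mathbf L\|_1}{T}\right),\tag{1}$$

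$$\text{SGD and AdaGrad-Norm:}\quad \mathcal O\left(\frac{\sqrt d\,D\|\boldsymbol\sigma\|_2}{\sqrt{MT}}+\frac{dD^2\|\mathbf L\|_\infty}{T}\right).\tag{2}$$

This suggests that a uniform step size costs a polynomial factor in the dimension. However, as those authors note, it is a comparison of upper bounds. Moreover, (2) comes from decreasing schedules, although their SGD algorithm accepts any schedule. We therefore ask: *how well can projected SGD do under anisotropic assumptions with the best scalar step sizes, and is the dimension what limits it?*

Bound (2) keeps every step safe for every coordinate. On a hypercube this is unnecessary. The projection limits the damage from an oversized step, however large that step is. The sensitive coordinates can therefore be disturbed occasionally so that the others can move. We work out this tradeoff, with the following results.

1. If $(L_j,\sigma_j)$ takes $k$ distinct values, SGD with i.i.d. step sizes satisfies (1) with $T^{1/k}$ in place of $T$ (Theorem 4.2). Decreasing schedules, including AdaGrad-Norm, can need $\Omega(d)$ steps already for $k=2$.
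2. We give an explicit iteration count for each pair $(\mathbf L,\boldsymbol\sigma)$ (Theorem 4.3). When noise dominates, it is optimal up to factors depending on $k$, even among rules that know the objective (Theorem 5.2). With many scales, nearly the whole factor $d$ between (1) and (2) is unavoidable for every schedule.
3. Large batches do not remove the exponential cost in $k$, which persists with exact gradients (Theorem 5.5).

## 2 Related Work

**Convergence results of AdaGrad.** Bound (1) is Theorem 4.1 of Liu, Pan and Zhang (2024). Later work treats structured preconditioners and acceleration (Xie et al., 2025; Kovalev, 2025). AdaGrad without projection is studied by Z. Liu et al. (2023) and Ou and Wang (2026). Our subject is the baseline against which such results are measured.

**Lower bounds for uniform step sizes.** Streeter and McMahan (2010) separate per-coordinate rates from non-increasing global rates in online learning. Levy and Duchi (2019) prove dimension-dependent lower bounds for Euclidean gradient methods with a fixed step size. Jiang et al. (2025) separate AdaGrad from constant-step SGD on nonconvex problems. We are not aware of an earlier separation from projected SGD with arbitrary step sizes. Our results show that restricting the schedule changes the answer.

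**Non-monotone schedules.** Occasional long steps accelerate gradient descent (Agarwal et al., 2021; Grimmer, 2024; Altschuler and Parrilo, 2025), including its projected version (Bok and Altschuler, 2025). Random step sizes accelerate it on separable functions (Altschuler and Parrilo, 2024). These guarantees use global Euclidean parameters and do not remove the polynomial dependence on $d$ in (2). Oymak (2021) and Goujaud et al. (2022) use cyclic schedules to exploit gaps in a Hessian spectrum.

**Objectives with several scales.** The closest earlier work is the big-step-little-step method of Kelner et al. (2022). They minimize a sum of strongly convex functions acting on orthogonal subspaces. Their nearly optimal cost is a product of per-component costs, times logarithms of the global condition number, and they also treat a stochastic quadratic variant. Interleaving step sizes at a multiplicative cost is their idea. Our setting allows arbitrary coupling between scales and additive noise, and needs no strong convexity. The projection also removes all dependence on the ratios between scales from Theorem 4.2.

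## 3 Preliminaries

### 3.1 Notations

We write $\|\mathbf v\|_{\mathbf L}^2=\sum_jL_jv_j^2$ and $\|\mathbf v\|_{\mathbf L^{-1}}^2=\sum_jv_j^2/L_j$. The Euclidean projection $\Pi$ onto $\mathcal W$ clips each coordinate to $[0,D]$. We use $x_+=\max\{x,0\}$, the convention $x/0=\infty$ for $x>0$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

### 3.2 Problem Settings and Assumptions

We use the convex setting of Liu, Pan and Zhang (2024) on the hypercube, the domain they identify as favorable to AdaGrad.

**Assumption 3.1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a global minimizer $\mathbf w_*\in\mathcal W$.

**Assumption 3.2 (Anisotropic smoothness).** For a positive vector $\mathbf L$ and all $\mathbf w,\mathbf w'$,
$$\|\nabla f(\mathbf w)-\nabla f(\mathbf w')\|_{\mathbf L^{-1}}\le\|\mathbf w-\mathbf w'\|_{\mathbf L}.$$

**Assumption 3.3 (Anisotropic noise).** Each oracle call uses fresh randomness and returns an unbiased estimate of $\nabla f(\mathbf w)$. Its $j$-th coordinate has variance at most $\sigma_j^2$.

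The estimate need not be the gradient of a sample loss, and neither (1) nor (2) requires this.

We call $(\mathbf L,\boldsymbol\sigma)$ a *profile*. An *instance* of it is a function and an oracle satisfying these assumptions. The *error* of $\mathbf w$ is $f(\mathbf w)-f(\mathbf w_*)$.

A profile has *$k$ scales* if the coordinates split into groups $G_1,\dots,G_k$ of sizes $n_1,\dots,n_k$, with $(L_j,\sigma_j)=(\ell_i,s_i)$ on $G_i$. Rounding entries up to powers of two at most doubles $\|\mathbf L\|_1$ and $\|\boldsymbol\sigma\|_1$, so only orders of magnitude matter. The objective may couple the groups in any way.

**Algorithm 1 (Projected SGD).** Given $\mathbf w_0\in\mathcal W$, for $t=0,\dots,T-1$:

1. Let $\mathbf g_t$ be the average of $M$ oracle calls at $\mathbf w_t$.
2. Set $\mathbf w_{t+1}=\Pi(\mathbf w_t-\eta_t\mathbf g_t)$, where $\eta_t\ge0$ is a scalar.

Output $\bar{\mathbf w}_T=\frac1T\sum_{t<T}\mathbf w_t$.

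## 4 SGD with Anisotropic Assumptions

### 4.1 Dimension-Free Rates

When the step sizes are random, the analysis can use a different cutoff in each coordinate.

**Theorem 4.1 (SGD with random step sizes).** Under Assumptions 3.1–3.3, let the $\eta_t$ be i.i.d. copies of $\eta\ge0$, independent of the oracle. Choose any $\theta_j\le1/L_j$ with $\mathbb E[\eta;\eta\le\theta_j]>0$. Then

$$\mathbb E f(\bar{\mathbf w}_T)-f(\mathbf w_*)\le\frac12\sum_{j=1}^d\left(\frac{\theta_j\sigma_j^2}{M}+D^2\,\frac{\mathbb P(\eta>\theta_j)+1/T}{\mathbb E[\eta;\eta\le\theta_j]}\right).$$

Coordinate $j$ pays for the frequency of steps above $\theta_j$, and their magnitude does not appear. Taking one step size per scale, with larger steps geometrically rarer, gives the next result.

**Theorem 4.2 (Dimension-free convergence of SGD).** Consider a profile with $k$ scales, and let $R=T^{1/k}\ge2$. Order the groups so that

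$$\alpha_i=\min\left\{\frac1{\ell_i},\ \frac{2D}{s_i}\sqrt{\frac MR}\right\}$$

is non-decreasing. At each step, independently draw $J\in\{1,\dots,k\}$ with $\mathbb P(J\ge i)=R^{1-i}$, and use the step size $\alpha_J$. Then every instance satisfies

$$\mathbb E f(\bar{\mathbf w}_T)-f(\mathbf w_*)\le\frac{2D\|\boldsymbol\sigma\|_1}{\sqrt{M\,T^{1/k}}}+\frac{2D^2\|\mathbf L\|_1}{T^{1/k}}.$$

The schedule uses the values $(\ell_i,s_i)$. It needs neither the group sizes nor the assignment of coordinates to groups.

### 4.2 The Complexity of a Profile

Scales that are close together can share a step size. To account for this, fix a tolerance $\delta>0$ and define the *window* of group $i$ as $I_i=[a_i,b_i]$, where

$$b_i=\frac{n_iD^2}{\delta},\qquad a_i=\min\left\{\frac1{\ell_i},\ \frac{M\delta}{n_is_i^2},\ \frac{b_i}2\right\}.$$

If group $i$ were optimized alone, $a_i$ would be the usual step size and $b_i$ the required sum of step sizes. Thus $b_i/a_i$ would be its iteration count. Define

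$$T_{\max}=\max_i\frac{b_i}{a_i},\qquad T_\cup=\exp\left(\int_{I_1\cup\dots\cup I_k}\frac{dx}x\right),\qquad T_{\rm hull}=\frac{\max_ib_i}{\min_ia_i}.$$

The number $T_\cup$ is the product of the endpoint ratios of the connected components of the union. In particular, $T_{\max}\le T_\cup\le\min\{T_{\rm hull},T_{\max}^k\}$.

**Theorem 4.3 (Union of windows).** For every profile with $k$ scales and every $\delta>0$, there is a law supported on at most $k$ step sizes with the following property. For every instance and every $T\ge T_\cup$, SGD with i.i.d. steps from this law has expected error at most $3k\delta$.

The constant step $\min_ia_i$ has expected error at most $k\delta$ for $T\ge T_{\rm hull}$.

| Algorithm | Iterations | Upper bound | Lower bound |
|---|---|---|---|
| AdaGrad | $T_{\max}$ | (1) | – |
| SGD, best step-size rule | $T_\cup$ | Theorem 4.3 | Theorem 5.2 |
| SGD, best non-increasing schedule | $T_{\rm hull}$ | Theorem 4.3 | Theorem 5.3 |

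*Table 1. The upper bounds reach error $\mathcal O(k\delta)$. The lower bounds exclude error below $\delta/2$ under the conditions of Section 5. They lose factors of $(16k)^k$ and $1024$, respectively, in the iteration count.*

## 5 Lower Bounds for Uniform Step Sizes

All runs in this section start at $\mathbf w_0=0$. A run *stays above* $\varepsilon$ if every point in the convex hull of $\mathbf w_0,\dots,\mathbf w_T$ has error at least $\varepsilon$. This covers the last iterate, the best iterate and all weighted averages.

### 5.1 Noisy Cases

**Assumption 5.1 (Noise-dominated tolerance).** For each group $i$,

$$64k\delta\le n_i\ell_iD^2\le\frac{(n_is_iD)^2}{M\delta}.$$

For fixed $M$ and fixed positive group totals $n_i\ell_i$ and $n_is_i$, this holds for all small $\delta$, whatever the dimension. It implies $a_i=M\delta/(n_is_i^2)$ and $b_i/a_i\ge64k$.

We call the groups *wide* if $n_i\ge Mb_i/a_i$ for all $i$. This means that each group has at least as many coordinates as the number of samples it would need alone.

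A step-size rule is *predictable* if it chooses $\eta_t$ before batch $t$ is drawn. It may use the whole past, private randomness and full knowledge of the instance.

**Theorem 5.2 (Arbitrary step sizes).** Every profile satisfying Assumption 5.1 has an instance for which the following hold whenever $T\le(16k)^{-k}T_\cup$.

1. Under every predictable rule, the run stays above $\delta/2$ with probability at least $1/2$.
2. If the groups are wide, the run stays above $\delta/2$ for every realization of the noise and every nonnegative sequence of step sizes.

The second statement applies even to a schedule selected after all the noise has been revealed.

**Theorem 5.3 (Non-increasing step sizes).** Every profile satisfying Assumption 5.1 with wide groups has an instance with the following property. For $T\le T_{\rm hull}/1024$, the run stays above $\delta/2$ for every realization of the noise and every non-increasing sequence of step sizes.

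**Corollary 5.4.** There are instances with $D=\|\mathbf L\|_1=\|\boldsymbol\sigma\|_1=1$ of each of the following kinds.

1. *Two scales.* Let $M=1$, $\delta\le1/256$ and $d\ge2\lceil\delta^{-2}\rceil$. Every non-increasing schedule stays above $\delta/2$ for $T\le2^{-14}d$.
2. *$k$ scales.* Fix $k$ and $M$, and let $T$ be sufficiently large. Every schedule stays above
$$\frac1{9k^{3/2}\sqrt{M\,T^{1/k}}}.$$
3. *Many scales.* Let $M=1$ and $\zeta\in(0,1/2)$. For infinitely many $d$ there is $\delta\ge(\log d)^{-\mathcal O(1/\zeta)}$ such that every schedule stays above $\delta/2$ for $T\le(d/2)^{1-\zeta}$.

**Comparison with AdaGrad-Norm.** AdaGrad-Norm with a constant base rate is Algorithm 1 with non-increasing steps. It therefore needs $\Omega(d)$ iterations in part 1. On the same instance, Theorem 4.2 reaches expected error $\delta/4$ in $\mathcal O(\delta^{-4})$ iterations. At a fixed accuracy, non-monotone steps thus give an unbounded speedup.

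**Comparison with AdaGrad.** Part 2 shows that the exponent $1/(2k)$ in Theorem 4.2 is optimal, whereas AdaGrad has exponent $1/2$ for every $k$. In part 3, AdaGrad reaches expected error $\delta/4$ in $(\log d)^{\mathcal O(1/\zeta)}$ iterations by (1). The iteration bound from (2) never exceeds that from (1) by more than a factor $\mathcal O(d)$. Nearly the whole gap between the two bounds is therefore realized against every scalar schedule.

### 5.2 Noiseless Cases

Assumption 5.1 fails for very large batches, so we also consider exact gradients. A *first-order rule* chooses $\eta_t\ge0$ using the profile, private randomness, and the values and gradients at $\mathbf w_0,\dots,\mathbf w_t$.

**Theorem 5.5 (Exact gradients).** There is an absolute constant $c>0$ with the following property. For all $k,T\ge1$, there are a profile with $k$ scales and $\boldsymbol\sigma=0$, and a distribution over its instances, such that under every first-order rule the run stays above

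$$\frac{c\,D^2\|\mathbf L\|_1}{k^4\,T^{2/k}}$$

with probability at least $1/2$.

Together with Theorem 4.2, this places the optimal dimension-free exponent between $1/k$ and $2/k$. The construction has very large dimension, so it concerns dimension-free rates only.

**Remark 5.6 (Technical contribution).** The noisy construction reveals useful gradients with small probability, as in Arjevani et al. (2023). The noiseless one uses a smoothed maximum with offsets, as in Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). In those constructions progress is permanent, so the costs of successive stages add. Here, advancing one group uses up the progress of the preceding group, so the costs multiply.

## 6 Conclusion

On a hypercube, the cost of sharing one step size is determined by the arrangement of the coordinate scales. A bounded number of scales permits a dimension-free rate, while many scales can force nearly the full factor $d$. When noise dominates, i.i.d. step sizes are optimal up to factors depending on $k$. We have not determined the sharp form of these factors, the exact noiseless exponent, or the growth in $d$ at a fixed accuracy when $k$ is unrestricted.

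## A Proof Preliminaries

For convex differentiable $f$, Assumption 3.2 is equivalent to each of the two inequalities

$$\tfrac12\|\nabla f(\mathbf w')-\nabla f(\mathbf w)\|_{\mathbf L^{-1}}^2\le f(\mathbf w')-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf w'-\mathbf w\rangle\le\tfrac12\|\mathbf w'-\mathbf w\|_{\mathbf L}^2\tag{3}$$

holding for all $\mathbf w,\mathbf w'$ (Nesterov, 2018, Theorem 2.1.5).

**Lemma A.1 (Step-size law).** Let $0<\alpha_1\le\dots\le\alpha_m$, let $R_1,\dots,R_m\ge2$, and let $T\ge R_1\cdots R_m$. Put $u_i=(R_1\cdots R_{i-1})^{-1}$. Let $\eta=\alpha_J$, where $J\in\{1,\dots,m\}$ and $\mathbb P(J\ge i)=u_i$ for $i\le m$. Then

$$\frac{\mathbb P(\eta>\alpha_i)+1/T}{\mathbb E[\eta;\eta\le\alpha_i]}\le\frac4{\alpha_iR_i}.$$

*Proof.* Each term in the numerator is at most $u_{i+1}=u_i/R_i$. The denominator is at least $\alpha_i\mathbb P(J=i)\ge\alpha_i(u_i-u_{i+1})\ge\alpha_iu_i/2$. ∎

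In the lower bounds we take $D=1$. This loses nothing: the substitution $\mathbf w=D\mathbf x$ multiplies $\mathbf L$ by $D^2$ and $\boldsymbol\sigma$ by $D$, and divides all step sizes and windows by $D^2$.

**Lemma A.2 (Clipping).** Let $\Pi$ denote clipping to $[0,1]$. For $x\in[0,1]$ and $u,v\ge0$,

$$\Pi(x-u+v)\le x-x\min\{u,1\}+\min\{v,1\}.$$

*Proof.* The left side is at most $(x-u)_++\min\{v,1\}$, and $(x-u)_+\le x(1-u)_+$. ∎

## B Proofs for Section 4

*Proof of Theorem 4.1.* Fix $j$. Put $e_t=w_{t,j}-w_{*,j}$ and $A_j=\mathbb E[\eta;\eta\le\theta_j]$. Clipping is nonexpansive and keeps $|e_{t+1}|\le D$, so

$$e_{t+1}^2-e_t^2\le\begin{cases}-\eta_t\,(2g_{t,j}e_t-\theta_jg_{t,j}^2),&\eta_t\le\theta_j,\\ D^2,&\eta_t>\theta_j.\end{cases}$$

The variable $\eta_t$ is independent of $(\mathbf w_t,\mathbf g_t)$. Taking expectations, summing over $t$ and using $e_0^2\le D^2$ gives

$$\frac1T\sum_{t<T}\mathbb E\big[2g_{t,j}e_t-\theta_jg_{t,j}^2\big]\le D^2\,\frac{\mathbb P(\eta>\theta_j)+1/T}{A_j}.$$

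Assumption 3.3 gives

$$\mathbb E[g_{t,j}e_t]=\mathbb E[\partial_jf(\mathbf w_t)e_t],\qquad \mathbb Eg_{t,j}^2\le\mathbb E(\partial_jf(\mathbf w_t))^2+\sigma_j^2/M.$$

Summing over $j$ and using $\theta_j\le1/L_j$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\Big[2\langle\nabla f(\mathbf w_t),\mathbf w_t-\mathbf w_*\rangle-\|\nabla f(\mathbf w_t)\|_{\mathbf L^{-1}}^2\Big]\le\sum_j\left(\frac{\theta_j\sigma_j^2}M+D^2\,\frac{\mathbb P(\eta>\theta_j)+1/T}{A_j}\right).$$

By (3) and $\nabla f(\mathbf w_*)=0$, the expression in square brackets is at least $2(f(\mathbf w_t)-f(\mathbf w_*))$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.2.* Apply Theorem 4.1 with $\theta_j=\alpha_i$ on $G_i$, and Lemma A.1 with all $R_i=R$. Each coordinate of $G_i$ contributes at most

$$\frac{\alpha_is_i^2}{2M}+\frac{2D^2}{\alpha_iR}\le\frac{Ds_i}{\sqrt{MR}}+\frac{2D^2\ell_i}R+\frac{Ds_i}{\sqrt{MR}}.$$

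Sum over the coordinates. ∎

*Proof of Theorem 4.3.* List the connected components of $\bigcup_iI_i$ in increasing order as $[\alpha_p,\beta_p]$. Their ratios $R_p=\beta_p/\alpha_p$ are at least $2$ and have product $T_\cup$. Use the law of Lemma A.1.

If $I_i\subseteq[\alpha_p,\beta_p]$, choose $\theta_j=\alpha_p\le a_i$ on $G_i$. In Theorem 4.1, this group contributes at most

$$\frac12\left(\frac{a_in_is_i^2}M+\frac{4n_iD^2}{\beta_p}\right)\le\frac{5\delta}2.$$

For the constant step $a=\min_ia_i$, choose every $\theta_j=a$. When $T\ge T_{\rm hull}$, group $i$ contributes at most $\frac12(\delta+n_iD^2/(aT))\le\delta$. ∎

## C Proofs for Section 5.1

We link some of the groups in a chain. A group can rise only while the preceding group is higher, and this pushes the preceding group down. The oracle concentrates the upward force on a few coordinates, which limits the gain from a large step. It reports the downward force exactly.

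**The objective.** Select $r\le k$ groups and label them $1,\dots,r$. Let $m_i(\mathbf w)$ be the mean of the coordinates in $G_i$. Put $m_0=1$ and $\gamma=1/(8r)$. Define $h$ by $h(0)=0$ and $h'(z)=\min\{1,(z-\gamma)_+/\gamma\}$, and set

$$f(\mathbf w)=\delta\sum_{i=1}^rh(m_{i-1}-m_i).$$

This function is convex and nonnegative, and it vanishes at the all-ones vector. Since $h(z)\ge z-2\gamma$,

$$f(\mathbf w)\ge\delta\,(3/4-m_r).\tag{4}$$

As $m_r$ is linear, a run stays above $\delta/2$ whenever $m_r(\mathbf w_t)\le1/4$ for all $t\le T$.

The derivative $h'$ is $1/\gamma$-Lipschitz. For a displacement $\mathbf v$, the middle expression in (3) is therefore at most

$$\frac{2\delta}\gamma\sum_{i=1}^rm_i(\mathbf v)^2\le\frac12\sum_{i=1}^r\frac{32r\delta}{n_i}\sum_{j\in G_i}v_j^2\le\frac12\|\mathbf v\|_{\mathbf L}^2.$$

The last step uses Assumption 5.1. Thus Assumptions 3.1 and 3.2 hold.

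**The oracle.** Write $y_i=h'(m_{i-1}-m_i)\in[0,1]$ and $y_{r+1}=0$. For $j\in G_i$ we have $\partial_jf=(y_{i+1}-y_i)/b_i$. Put

$$q_i=\frac{a_i}{Mb_i}=\frac{\delta^2}{n_i^2s_i^2}\le\frac1{64k}.$$

Each oracle call draws a size in $\{\lfloor q_in_i\rfloor,\lceil q_in_i\rceil\}$ with mean $q_in_i$, and then a uniform subset of $G_i$ of that size. Let $B_j$ indicate membership in this subset, so that $\mathbb EB_j=q_i$. The oracle returns

$$\frac{y_{i+1}-y_iB_j/q_i}{b_i}$$

in coordinate $j$, and zero on the unselected groups. It is unbiased and has variance at most $1/(b_i^2q_i)=s_i^2$.

**Lemma C.1 (One step).** After a step of size $\eta$, the new mean $m_i'$ satisfies

$$m_i'\le m_i+\frac{2\min\{\eta y_i,a_i\}}{b_i}-\frac{\gamma\min\{\eta y_{i+1},b_i\}}{b_i}.\tag{5}$$

This holds in conditional expectation for predictable rules. For wide groups, it holds for every realization and every $\eta\ge0$.

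*Proof.* Let $Y_j$ be the batch average of $B_j/q_i$. Apply Lemma A.2 with $u=\eta y_{i+1}/b_i$ and $v=\eta y_iY_j/b_i$, and average over $G_i$.

If $y_{i+1}>0$, then $m_i>m_{i+1}+\gamma\ge\gamma$. This gives the negative term in (5).

The average of $\min\{v,1\}$ is at most the smaller of

$$\frac{\eta y_i}{b_i}\cdot\frac1{n_i}\sum_{j\in G_i}Y_j\qquad\text{and}\qquad\frac{\#\{j\in G_i:Y_j>0\}}{n_i}.$$

For a predictable rule, their conditional expectations are at most $\eta y_i/b_i$ and $Mq_i=a_i/b_i$.

For wide groups $q_in_i\ge1$, so each sampled subset has at most $2q_in_i$ elements. The two quantities are then always at most $2\eta y_i/b_i$ and $2a_i/b_i$. ∎

*Proof of Theorem 5.2.* Select one group for each window that is maximal under inclusion. These windows have the same union as all the windows. They can be ordered so that both $a_i$ and $b_i$ increase, which gives

$$T_\cup=\frac{b_1}{a_1}\prod_{i=1}^{r-1}\frac{b_{i+1}}{\max\{b_i,a_{i+1}\}}.$$

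Define $\Phi_t=\sum_{i=1}^rc_im_i(\mathbf w_t)$, where

$$c_1=\frac{b_1}{2a_1},\qquad c_{i+1}=\frac\gamma2\cdot\frac{b_{i+1}}{\max\{b_i,a_{i+1}\}}\,c_i.$$

Then $\Phi_0=0$ and $c_r=\frac12(16r)^{1-r}T_\cup\ge8T$.

For $z\ge0$ we have $\min\{z,a_{i+1}\}\le\max\{1,a_{i+1}/b_i\}\min\{z,b_i\}$. Hence

$$c_{i+1}\frac{2\min\{z,a_{i+1}\}}{b_{i+1}}\le c_i\frac{\gamma\min\{z,b_i\}}{b_i}.$$

Multiply (5) by $c_i$ and sum over $i$. Taking $z=\eta y_{i+1}$ shows that the loss of group $i$ covers the gain of group $i+1$. Only the gain of the first group remains, and it is at most $1$. Therefore $\Phi_{t+1}\le\Phi_t+1$, in the sense of Lemma C.1.

For wide groups this gives $m_r\le T/c_r\le1/8$ throughout the run.

For predictable rules, $\Phi_t+T-t$ is a nonnegative supermartingale on $0\le t\le T$. The maximal inequality gives

$$\mathbb P\Big(\max_{t\le T}m_r(\mathbf w_t)>1/4\Big)\le4T/c_r\le1/2.$$

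Both claims now follow from (4). ∎

*Proof of Theorem 5.3.* If one group attains both $\min_ia_i$ and $\max_ib_i$, use that group alone. By (5), its mean increases by at most $2/T_{\rm hull}$ per step, which suffices.

Otherwise take $r=2$, with group 1 attaining $\min_ia_i$ and group 2 attaining $\max_ib_i$. Now $\gamma=1/16$ and $b_1/a_1\ge128$. On $G_1$ only, sample with inclusion probability $4q_1$ and return

$$\frac{(1+y_2)-(1+y_1)B_j/(4q_1)}{b_1}.$$

This is still unbiased, with variance at most $s_1^2$. A batch samples at most a fraction $8a_1/b_1$ of $G_1$. Lemma A.2 therefore gives

$$m_1'\le(1-\rho)m_1+8a_1/b_1,\qquad\rho=\min\{\eta/b_1,1\}.$$

If $\eta\ge128a_1$, then $8a_1/b_1\le\gamma\rho$, so the bound $m_1\le\gamma$ is preserved. For a non-increasing schedule, these steps form an initial segment. During that segment $y_2=0$, and group 2 does not move.

By (5), each later step increases $m_2$ by at most $2\eta/b_2\le256/T_{\rm hull}$. Thus $m_2\le1/4$ throughout the run, and (4) applies. ∎

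*Proof of Corollary 5.4.* In all three parts take $\ell_i=s_i=1/(kn_i)$, so that both profile norms equal $1$.

For part 1, take $n_1=\lceil\delta^{-2}\rceil$ and $n_2=d-n_1$. Assumption 5.1 holds and the groups are wide. Also $T_{\rm hull}=n_2/(4\delta^2n_1)\ge d/16$. Apply Theorem 5.3.

For parts 2 and 3, take an integer $R\ge\max\{M,(64k)^2\}$ and set

$$n_i=MR^i,\qquad\delta=\frac1{k\sqrt{MR}}.$$

Assumption 5.1 holds, $b_i/a_i=R$, and the groups are wide. Since $a_{i+1}=b_i$, we have $T_\cup=R^k$. By Theorem 5.2, every schedule stays above $\delta/2$ for $T\le(R/(16k))^k$.

Part 2 follows with $R=\lceil16kT^{1/k}\rceil\le17kT^{1/k}$.

For part 3, take $M=1$ and $R=\lceil(64k)^{1/\zeta}\rceil$, and let $k$ grow. Then $R^k\le d\le2R^k$ and $R/(16k)\ge R^{1-\zeta}$. Finally $k\le\log d$, so $1/\delta=k\sqrt R=(\log d)^{\mathcal O(1/\zeta)}$. ∎

## D Proof of Theorem 5.5

A smoothed maximum now takes over the role of the noise: it lets only a few new coordinates rise at each step. A small random perturbation of the objective prevents upward and downward forces from cancelling. This ensures that a large step always sends the more sensitive coordinates to the boundary.

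**Step 1: the objective.** Set

$$R=\lfloor T^{1/k}\rfloor+1,\qquad n=128kR,\qquad\gamma=\frac1{16k},\qquad\Delta=\frac\gamma n,$$

$$\tau=\frac\Delta2,\qquad\mu=\frac1{100kn},\qquad\kappa=\frac\Delta{8T}.$$

For $\mathbf z\in\mathbb R^n$ define

$$S(\mathbf z)=\max\Big\{\langle\mathbf y,\mathbf z\rangle-\frac\tau2\|\mathbf y\|_2^2:\ \mathbf y\ge0,\ \sum_py_p\le1\Big\}.$$

The function $S$ is convex and $1/\tau$-smooth. It vanishes when $\mathbf z\le0$, and $S(\mathbf z)\ge(\max_pz_p-\tau/2)_+$. Its gradient is the maximizer, which has the form $y_p=(z_p-\lambda)_+/\tau\le1$ for some $\lambda\ge0$. Consequently,

$$y_p>0\ \Rightarrow\ z_p>0,\qquad\qquad y_p,y_{p'}>0\ \Rightarrow\ |z_p-z_{p'}|<\tau.\tag{6}$$

For $\mathbf x=(x_{i,p})\in\mathbb R^{kn}$, put $m_0=1$, $m_i=\frac1n\sum_px_{i,p}$ and $z_{i,p}=m_{i-1}-x_{i,p}-\gamma-p\Delta$. Let

$$F(\mathbf x)=\sum_{i=1}^kS(\mathbf z_i)+\frac\mu2\|\mathbf x+\mathbf 1\|_2^2+B(\mathbf x).$$

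The smooth function $B$ is constructed in Step 2. Its value, gradient and Hessian have norm at most $\mu\kappa$ everywhere. The first sum is $4/\tau$-smooth, so $F$ is convex and $K$-smooth with $K=5/\tau=160kn$.

Writing $\mathbf y_i=\nabla S(\mathbf z_i)$ and $\mathbf y_{k+1}=0$, we have

$$\partial_{i,p}F=-y_{i,p}+\bar y_{i+1}+\mu(1+x_{i,p})+\partial_{i,p}B,\qquad\bar y_{i+1}=\frac1n\sum_py_{i+1,p}\ge0.\tag{7}$$

For every $p$, $S(\mathbf z_i)\ge m_{i-1}-x_{i,p}-3\gamma$. Averaging over $p$ gives the same bound with $m_i$ in place of $x_{i,p}$. Telescoping and using $S\ge0$ yields

$$F(\mathbf x)\ge\frac{13}{16}-\frac1{100}-x_{i,p}\qquad\text{for all }i,p.\tag{8}$$

Also $F(\mathbf 1)\le3/100$.

The function $F$ is coercive, and (8) shows that every minimizer has positive coordinates. At a minimizer, (7) then forces every $y_{i,p}>0$. By (6), $x_{i,p}<m_{i-1}$, so induction on $i$ puts the minimizer in $[0,1]^{kn}$.

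Averaging (8) over $p$ with $i=k$ shows that every point with $m_k\le1/4$ has error at least $1/2$.

**Step 2: the perturbation.** Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^{kn}$ and is supported in $(-2,2)^{kn}$. Let $B=\sum_{t<T}B_t$, where

$$B_t(\mathbf x)=\sum_{\mathbf c\in\rho_t\mathbb Z^{kn}}\langle\mathbf v_{t,\mathbf c},\mathbf x-\mathbf c\rangle\,\chi\Big(\frac{\mathbf x-\mathbf c}{\rho_t}\Big).$$

The vectors $\mathbf v_{t,\mathbf c}$ are independent and uniform on $[-\lambda_t,\lambda_t]^{kn}$.

The supports have bounded overlap. For $\rho_t\le1$, the value, gradient and Hessian of $B_t$ thus have norm at most $C\lambda_t/\rho_t$, where $C\ge1$ depends only on $kn$ and $\chi$. Starting from $\nu_{-1}=1$, set

$$\rho_t=\frac{\nu_{t-1}}{6K\sqrt{kn}},\qquad\lambda_t=\frac{\mu\kappa\rho_t}{CT},\qquad\nu_t=\frac{\lambda_t}{2knT}.$$

Then $B$ has the bounds required in Step 1, and $\nu_t\le\nu_{t-1}/2$. Put $\nu=\nu_{T-1}$.

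**Step 3: the profile.** Let $N_1=1$ and $N_{i+1}=\lceil N_i/(\kappa\nu)\rceil$. Group $i$ consists of $n$ blocks of $N_i$ coordinates each. Define $f(\mathbf w)=F(\mathbf x)$, where $x_{i,p}$ is the mean of block $(i,p)$.

By (3), $f$ is $\mathbf L$-smooth with $\ell_i=K/N_i$. This profile depends only on $k$ and $T$, and

$$\|\mathbf L\|_1=Kkn=\mathcal O(k^4T^{2/k}).$$

Coordinates within a block remain equal during the run, so the iteration becomes

$$x_{i,p}\leftarrow\Pi\Big(x_{i,p}-\frac{\eta_t}{N_i}\,\partial_{i,p}F(\mathbf x)\Big).$$

It remains to show that $m_k\le1/4$ throughout the run with probability at least $1/2$.

**Step 4: no partial derivative is too small.** Fix the rule's private randomness. Call time $t$ *good* if every partial derivative of $F$ at $\mathbf x_t$ has magnitude at least $\nu_t$. We bound the probability that $t$ is the first time that is not good.

Let $\mathbf c$ be the point of $\rho_t\mathbb Z^{kn}$ nearest to $\mathbf x_t$, with a fixed rule for ties. Suppose an earlier iterate lies in the support of $\chi((\cdot-\mathbf c)/\rho_t)$. It is then within distance $3\rho_t\sqrt{kn}$ of $\mathbf x_t$. If the earlier times are good, smoothness shows that every partial derivative at $\mathbf x_t$ has magnitude at least $\nu_{t-1}/2$. So $t$ is good.

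For the remaining case, fix a lattice point $\mathbf c$ and condition on all coefficients except $\mathbf v_{t,\mathbf c}$. Up to and including its first visit to that support, the trajectory does not depend on $\mathbf v_{t,\mathbf c}$. The conditioning therefore determines whether this first visit occurs at time $t$ with nearest lattice point $\mathbf c$. On that event it also determines $\mathbf x_t$, and $\nabla F(\mathbf x_t)$ equals a fixed vector plus $\mathbf v_{t,\mathbf c}$. The conditional probability that $t$ is not good is at most $kn\nu_t/\lambda_t=1/(2T)$.

These events are disjoint for different $\mathbf c$. Summing over $\mathbf c$ and $t$ shows that, with probability at least $1/2$,

$$|\partial_{i,p}F(\mathbf x_t)|\ge\nu\qquad\text{for all }i,p\text{ and }t<T.\tag{9}$$

We assume (9) from now on.

**Step 5: unmarked blocks move together.** Call a step *$i$-large* if $u=\eta_t/N_i\ge\kappa$. A step *marks* block $(i,p)$ if it is $i$-large and $y_{i,p}>0$. Call it *$i$-productive* if it marks some block of group $i$. Let $P_i$ be the number of $i$-productive steps.

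At a given step, consider the map on $[0,1]$ defined by

$$\Psi(x)=\Pi\big(x-u\,(\bar y_{i+1}+\mu(1+x))\big),$$

which is common to all blocks of group $i$. It fixes $0$. It is $1$-Lipschitz when $u\mu\le2$, and identically zero otherwise.

A block that this step does not mark moves to within $2\kappa$ of $\Psi(x_{i,p})$. By (7), there are three cases.

- If the step is not $i$-large, the discrepancy is at most $\kappa(1+\mu\kappa)$.
- If $y_{i,p}=0$ and $u\mu\le2$, the discrepancy is at most $u\mu\kappa$.
- If $y_{i,p}=0$ and $u\mu>2$, the partial derivative is at least $\mu/2$, so both values are zero.

**Step 6: counting steps.** For $i<k$, divide the run into epochs, ending an epoch immediately after each $(i+1)$-productive step. Such a step has $\eta_t/N_i\ge1/\nu$. It is therefore $i$-large, and by (9) it sends every block of group $i$ to $0$ or $1$. For $i=k$, use a single epoch. In all cases, every block of group $i$ begins each epoch at $0$ or $1$.

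Consider two blocks that began an epoch at the same value and have not yet been marked in it. By Step 5, they differ by at most $4\kappa T=\Delta/2$. Their values $z_{i,p}$ therefore differ by at least $\tau$. By (6), a step cannot mark both. Hence each $i$-productive step marks at most two blocks for the first time in its epoch.

A block that began at $0$ and remains unmarked is at most $2\kappa T\le\gamma/2$. A block that finishes a completed epoch at $1$ had a negative partial derivative in the last step, so by (7) it was marked in that epoch.

Let $Q_e$ be the number of $i$-productive steps in epoch $e$, with $Q_0=0$. The preceding observations show that, throughout epoch $e$,

$$m_i\le\frac{2(Q_{e-1}+Q_e)}n+\frac\gamma2.\tag{10}$$

Just before an $(i+1)$-productive step, (6) gives $m_i>\gamma$. Each completed epoch therefore satisfies $Q_{e-1}+Q_e\ge\gamma n/4=2R$. Summing over the $P_{i+1}$ completed epochs gives

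$$P_i\ge R\,P_{i+1}.$$

If $m_k>1/4$ at any time, then (10) gives $P_k\ge R$. It follows that $T\ge P_1\ge R^k>T$, a contradiction.

Thus $m_k\le1/4$ throughout, and the run stays above $1/2$ by Step 1. Since $\|\mathbf L\|_1=\mathcal O(k^4T^{2/k})$, the theorem follows. ∎
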